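# The Optimal Trade-off Between Price Margin and Overcharge Probability in Spectrum Auctions over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matched auction of Palguna, Love and Pollak, users reveal their bids one noisy bit at a time, and spectrum is offered in every round at a fixed margin below the highest estimated bid. The margin is needed because a winner rejects a price above its bid. We ask how fast the margin can shrink if such an overcharge must have probability at most $e^{-Et}$ in every round $t$. We answer this for non-strategic users with constant, independent, uniform bids. The users may transmit over any discrete memoryless channel with positive transition probabilities and noiseless feedback.

For $R$ between zero and the capacity $C$, the revenue can be within $e^{-Rt}$ of the highest bid, with probability tending to one, if $E<\max_{R\le r\le C}(1-R/r)J(r)$. Here $J$ is the red-alert exponent of the channel. No scheme achieves this if $E$ exceeds the maximum, which is strictly below Burnashev's exponent. On the binary symmetric channel, it is optimal to compare each bid with a posterior quantile below the median, and the median is strictly suboptimal. We also find the optimal exponents of second-price auctions, both with unrestricted feedback and when users see only their own channel outputs.

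## I. Introduction

A user who bids for spectrum usually has only a weak control channel to the auctioneer. Blumrosen, Nisan and Segal [2] studied auctions with a few noiseless bits per bidder. Palguna, Love and Pollak [1] introduced channel noise. In their *matched auction*, each user tells a clearing authority (CA), once per round, whether its bid is above the CA's posterior median. The CA offers spectrum at the highest median minus a fixed margin $h>0$, and the winner rejects the offer if it exceeds its bid. The main result of [1] is that the revenue converges in probability to the highest bid minus $h$. The authors remark that a smaller margin slows convergence, but do not quantify this.

The signaling in [1] is Horstein's scheme [3], an instance of posterior matching [4]. Exponential convergence of the estimation error is known for this scheme and its discretization [5], [6]. Those results treat errors in both directions alike. In an auction, a price that is slightly too low costs little, whereas a price that is slightly too high loses the sale.

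This asymmetry connects auctions to coding with errors and erasures. With feedback and a single deadline, the undetected error probability can decay with Burnashev's exponent [7], [8]. Kudryashov [9] showed how a transmitter can confirm old data while sending new data, by reserving a special codeword for denial. The best reliability of that codeword is the *red-alert exponent* $J$ [10], [11]. Sahai and Draper [12] used the same idea to bound undetected errors in streaming.

The closest work to ours is by Nakiboğlu, Gorantla, Zheng and Coleman [11]. They express through $J$ the achievable exponents for a fixed number of message layers that are all decoded at one time. An auction has a deadline in every round. Unlike a streaming transmitter, a user also knows its whole message at the start, so it can send digits of its bid long before they are needed.

In this paper we find the optimal trade-off between the margin and the probability of an overcharge. The achievability part rests on Kudryashov's idea, which we show is carried out by posterior matching with a shifted threshold. The main new step is the converse. It shows that sending digits early, alternating between describing and confirming, and adapting to the channel outputs cannot improve the exponent. All results assume constant, independent, uniform bids, a channel with positive transition probabilities, and noiseless feedback. The paper is organized as follows.

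**Set-up and example:** Section II defines the model and the exponent $E^*(R)$. Section III explains why a scheme for a single sale does not solve the problem.

**Quantile-matched auctioning:** In Section IV we show that, with non-strategic users, every exponent below $E^*(R)$ is achievable (Proposition 1) and no larger exponent is (Proposition 2). On the binary symmetric channel, our scheme has the same overhead as [1].

**Second-price auctions:** In Section V we show that the optimal exponent is $J(R)$ when users see only their own outputs. Telling each user whether it is leading removes the trade-off at rates below capacity (Proposition 3).

Numerical values and the conclusion are in Sections VI and VII.

## II. System set-up and auction scheme outline

### A. Definitions and preliminaries

Each user reaches the CA through its own independent copy of a discrete memoryless channel $W$ with finite alphabets. We assume that all transition probabilities $W(y|x)$ are positive and that the rows $W_x$ are not all equal. Logarithms are natural.

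For an input distribution $P$, let $PW$ be the output distribution and $I(P)$ the mutual information. Put
$$D(P)=\max_x \mathrm{KL}(PW\|W_x),\qquad C=\max_P I(P),\qquad C_1=\max_{x,x'}\mathrm{KL}(W_{x'}\|W_x).$$
For every input $x$,
$$I(P)+\mathrm{KL}(PW\|W_x)=\sum_{x'}P(x')\,\mathrm{KL}(W_{x'}\|W_x)\le C_1. \tag{1}$$

Let $\mathcal K$ be the convex hull of the pairs $(I(P),D(P))$, which is compact. The red-alert exponent is
$$J(r)=\max\{d:(r',d)\in\mathcal K,\ r'\ge r\},\qquad 0\le r\le C.$$
It is positive, concave and non-increasing, with $J(0)=C_1$ and $J(r)\le C_1-r$. For $0<R<C$, define
$$E^*(R)=\max_{R\le r\le C}\Big(1-\frac Rr\Big)J(r). \tag{2}$$
The maximum is unchanged if $r$ ranges over $(0,C]$. So $E^*$ is convex, and hence continuous on $(0,C)$. Moreover,
$$E^*(R)\le (C_1-R)(1-R/C)<C_1(1-R/C), \tag{3}$$
and the last expression is Burnashev's exponent.

For the binary symmetric channel BSC$_p$ with $0<p<1/2$, let $H_b$ be the binary entropy. For $0\le\theta\le1/2$, put
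$$I_\theta=H_b\big(p+(1-2p)\theta\big)-H_b(p),\qquad D_\theta=(1-\theta)C_1-I_\theta .$$
By (1), $(I(P),D(P))=(I_\theta,D_\theta)$ with $\theta=\min\{P(0),P(1)\}$. A mixture $(r,d)$ of these pairs with mean parameter $\bar\theta$ has $r\le I_{\bar\theta}$ and $r+d=(1-\bar\theta)C_1$. If $r\ge I_\theta$, then $\bar\theta\ge\theta$, and so $d\le D_\theta$. Therefore $J(I_\theta)=D_\theta$, and
$$E^*(R)=\max_{0<\theta\le1/2}D_\theta\,(1-R/I_\theta)\qquad\text{on BSC}_p. \tag{4}$$

### B. Auction scheme outline

There are $N$ users, with $N$ fixed. Their bids $B_1,\dots,B_N$ are independent and uniform on $[0,1]$. The two highest are denoted by $B_{(N)}$ and $B_{(N-1)}$. All probabilities include the randomness of the bids.

Let $\mathcal F_t$ be generated by all channel outputs up to round $t$, together with a random seed independent of the bids and the noise. In round $t$, a *scheme* takes the following steps.

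- User $i$ sends $x_{it}=x_{it}(B_i)$, where the measurable map $b\mapsto x_{it}(b)$ is determined by $\mathcal F_{t-1}$. This allows any noiseless feedback.
- The CA receives $y_{it}$ from each user.
- Using $\mathcal F_t$, the CA either makes no offer or names a winner $w_t$ and an ask price $a_t$.

An *overcharge*, denoted by $O_t$, is the event that there is a winner and $a_t>B_{w_t}$. Until Section V the users are non-strategic, and an overcharged winner rejects spectrum. The revenue $\mathrm{Rev}_t$ equals $a_t$ if there is a winner and no overcharge, and equals zero otherwise.

A pair of positive numbers $(R,E)$ is *achievable* if some scheme satisfies
$$\mathbf P(O_t)\le e^{-Et}\quad\text{for all large }t, \tag{5}$$
$$\mathbf P\{\mathrm{Rev}_t\ge B_{(N)}-e^{-Rt}\}\to1. \tag{6}$$

## III. Quantized auction example: A single sale

Suppose that spectrum is sold only in one round $n$, known in advance. The Yamamoto–Itoh scheme [8] then applies. Each user spends about $nR/C$ rounds describing an interval of width $e^{-Rn}$ that contains its bid. It spends the remaining rounds confirming or denying the interval that the CA decoded. The CA asks for the largest left endpoint among the confirmed intervals. This achieves every exponent below $C_1(1-R/C)$.

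The confirmation rounds carry no new digits, so they delay the finer prices needed in later rounds. By (3) and Proposition 2 below, no scheme can sustain Burnashev's exponent in every round.

## IV. Quantile-matched auction scheme

### A. Algorithm description

A *rule* is a step function $g$ from $[0,1]$ to the input alphabet, with finitely many pieces, each of positive length. Its *breakpoints* are the endpoints of the pieces that lie in $(0,1)$. Let $P_g$ be the distribution of $g(U)$ for uniform $U$. A *threshold rule* has two pieces, whose letters have different rows.

Let $F_{it}$ be the posterior distribution function of $B_i$ given $\mathcal F_t$. We call user $i$ *quantile-matched* if it sends
$$x_{it}=g_{it}\big(F_{i,t-1}(B_i)\big).$$
Here $g_{it}$ is chosen from a fixed finite set of rules using $\mathcal F_{t-1}$. We require it to be a threshold rule whenever $t$ is a multiple of a fixed integer $L$.

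In the *quantile-matched auction* with parameter $E$, all users follow one periodic sequence of rules. In round $t$:

1. Each user sends $x_{it}$.
2. The CA updates the posteriors and computes $a_{it}=F_{it}^{-1}(e^{-Et})$.
3. The user with the largest $a_{it}$ wins, and this value is the ask price.
4. The CA returns $y_{it}$ to user $i$ and tells it whether it won.

The winner can compute the price from its own outputs. On BSC$_p$ we use a single rule: send 1 if the bid is at least the posterior $\theta$-quantile. The signaling of [1] is the case $\theta=1/2$.

### B. Posterior update step

In any scheme, the likelihood of the outputs factors over the users, so the bids are independent given $\mathcal F_t$. We fix a user and drop its index. Let $Q_j$ be the distribution of $y_j$ given $\mathcal F_{j-1}$. The posterior density is
$$f_t(b)=\prod_{j\le t}\frac{W(y_j|x_j(b))}{Q_j(y_j)}>0 .$$
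Hence $F_t$ is continuous and strictly increasing on $[0,1]$, and $F_t(B)$ is uniform given $\mathcal F_t$.

Let $z\in(0,1)$ be $\mathcal F_{j-1}$-measurable. Let $V_j$ and $V_j'$ be the distributions of $y_j$ given $\mathcal F_{j-1}$ and, respectively, $B\le z$ and $B>z$. Both are mixtures of rows of $W$. By Bayes' rule,
$$F_j(z)=F_{j-1}(z)\frac{V_j(y_j)}{Q_j(y_j)},\qquad 1-F_j(z)=\big(1-F_{j-1}(z)\big)\frac{V'_j(y_j)}{Q_j(y_j)}. \tag{7}$$

For any scheme, define
$$I_j=\max\{I(P):PW=Q_j\},\qquad D_j=\max_x\mathrm{KL}(Q_j\|W_x).$$
Then $(I_j,D_j)\in\mathcal K$. For a quantile-matched user, $Q_j=P_{g_j}W$, and we also define
$$\hat I_j=I(P_{g_j}),\qquad \hat D_j=\mathrm{KL}(Q_j\|W_{g_j(0)}).$$
We write $I(s,t]=\sum_{s<j\le t}I_j$, and similarly for $D$, $\hat I$ and $\hat D$.

Put $\tau=t^{2/3}$ and $m=\lceil t^{1/6}\rceil$. "With high probability" (w.h.p.) means with probability $1-O(t^{-2})$. By the Borel–Cantelli lemma, such events almost surely hold for all large $t$. Given polynomially many sequences of uniformly bounded martingale differences, Azuma's inequality shows that w.h.p. all their sums over subintervals of $(0,t]$ are at most $\tau/8$ in absolute value.

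For example, $\log(Q_j(y_j)/V_j(y_j))$ is bounded. Its conditional mean is $\mathrm{KL}(Q_j\|V_j)$, which is at most $D_j$ by convexity. So, for any $\mathcal F_s$-measurable points $z_s\in(0,1)$, (7) gives, w.h.p.,
$$F_t(z_s)\ge F_s(z_s)\,e^{-D(s,t]-\tau}\quad\text{for all }0\le s\le t. \tag{8}$$

The next lemma says that the CA quickly learns on which side of a given point the bid lies. Contraction arguments of this kind appear in [4] and [6].

**Lemma 1.** *For a quantile-matched user there is $\kappa<1$ such that, for every $s$ and every $\mathcal F_s$-measurable $z\in[0,1]$,*
$$\mathbf E\sqrt{F_{s+m}(z)\big(1-F_{s+m}(z)\big)}\le\kappa^{\lfloor m/L\rfloor}.$$

*Proof.* By (7), round $j$ multiplies the square root, in conditional expectation, by $\sum_y\sqrt{V_j(y)V_j'(y)}\le1$.

Suppose that round $j$ uses a threshold rule with breakpoint $\theta$, lower letter $x$ and upper letter $x'$. Write $F=F_{j-1}(z)$. Then $V_j-V_j'=\lambda(W_x-W_{x'})$, where $\lambda=(1-\theta)/(1-F)$ if $F\le\theta$ and $\lambda=\theta/F$ otherwise. Since $\lambda\ge\min\{\theta,1-\theta\}$ and there are finitely many rules, the factor is at most some $\kappa<1$. At least $\lfloor m/L\rfloor$ of the $m$ rounds use a threshold rule. ∎

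**Lemma 2.** *(a) In any scheme, w.h.p. $\log f_s(B)\le I(0,s]+\tau$ for all $s\le t$.*

*(b) For a quantile-matched user, w.h.p. $\log f_s(B)\ge \hat I(0,s]-\tau$ for all $s\le t$.*

The proof is given in the Appendix.

### C. Convergence

The posterior mass below $B-\delta$ starts to decay once about $\log(1/\delta)$ nats have been delivered. The next lemma makes this precise. Here and in Lemma 4, $\delta>0$ is deterministic and may depend on $t$.

**Lemma 3.** *For a quantile-matched user, w.h.p. every $s\le t$ with $\hat I(0,s]\ge\log(1/\delta)+\tau$ satisfies*
$$F_t(B-\delta)\le e^{-\hat D(s,t]+2\tau}.$$

*Proof.* For integers $0\le\sigma\le t$, $0\le k\le t^3$ and $0\le u\le j\le t$, put
$$z_{\sigma k}=F_\sigma^{-1}(kt^{-3}),\qquad \Lambda_{u,j}=\prod_{u<l\le j}\frac{W(y_l|g_l(0))}{Q_l(y_l)} .$$
In addition to Lemma 2(b), the following hold w.h.p.

1. For all $j\le t$, $F_j(B)$ is more than $t^{-3}$ away from 1 and from every breakpoint. This holds because $F_j(B)$ is uniform.
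2. For all $\sigma$ and $k$, $F_{\sigma+m}(z_{\sigma k})$ is within $t^{-5}$ of 0 or 1. This follows from Lemma 1 and Markov's inequality.
3. For all $u\le j\le t$, $\Lambda_{u,j}\le t^4$. This follows from Markov's inequality, since each product has mean one.
4. For all $u\le t$, $\log\Lambda_{u,t}\le-\hat D(u,t]+\tau$, by Azuma's inequality.

Assume these events, and let $s$ be as in the statement. We may assume $B>\delta$, since otherwise $F_t(B-\delta)=0$.

We claim that $[B-\delta,B]$ has posterior mass at least $t^{-3}$ at some time $\sigma\le s$. Suppose that its mass is smaller at all times before $s$. By item 1, all bids in the interval would have sent the same first $s$ letters, so $f_s$ is constant on it. Its mass at time $s$ is then $\delta f_s(B)$, which is at least one by Lemma 2(b). This proves the claim. Consequently the interval contains some $z=z_{\sigma k}$ with $\sigma\le s$.

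Let $u=\sigma+m$. If $u>t$, then $\hat D(s,t]\le C_1m\le2\tau$ and there is nothing to prove. Otherwise $F_u(z)\le F_u(B)<1-t^{-3}$, so item 2 gives $F_u(z)\le t^{-5}$.

As long as $F_{j-1}(z)$ is below every breakpoint, all bids below $z$ send $g_j(0)$ in round $j$. For large $t$, induction using (7) and item 3 therefore gives
$$F_j(z)=F_u(z)\Lambda_{u,j}\le1/t\qquad(u\le j\le t).$$
Thus $F_t(B-\delta)\le F_t(z)\le\Lambda_{u,t}$. The result follows from item 4, because $\hat D(u,t]\ge\hat D(s,t]-C_1m$. ∎

**Proposition 1.** *Let $0<R<C$ and $0<E<E^*(R)$. For a suitable periodic sequence of rules, the quantile-matched auction has $\mathbf P(O_t)=e^{-Et}$ in every round. Almost surely, in all but finitely many rounds, the highest bidder wins, accepts, and pays more than $B_{(N)}-e^{-Rt}$. In particular, $(R,E)$ is achievable. On BSC$_p$, a single threshold rule suffices.*

*Proof.* We first show that every point of $\mathcal K$ can be approximated by the average of $(\hat I_j,\hat D_j)$ over a periodic sequence of rules. The point is a finite mixture of pairs $(I(P),D(P))$. For each $P$, choose $x$ attaining $D(P)$, and perturb $P$ slightly so that $P(x)>0$. Take a rule with this input distribution whose first piece carries $x$. Use these rules in approximately the mixture proportions during a long period, and end the period with a threshold rule.

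By (2), we can therefore choose a periodic sequence whose averages $(r,d)$ satisfy $(1-R/r)d>E$. On BSC$_p$, take the threshold $\theta$ attaining (4).

Apply Lemma 3 with $\delta=e^{-Rt}$ and $s=\lceil(Rt+2\tau)/r\rceil$. Almost surely, for all large $t$ and every $i$,
$$F_{it}(B_i-e^{-Rt})\le e^{-(1-R/r)dt+O(\tau)}<e^{-Et}.$$
Hence $a_{it}>B_i-e^{-Rt}$, and so $a_t>B_{(N)}-e^{-Rt}$.

The winner and the price are $\mathcal F_t$-measurable, so $\mathbf P(O_t\mid\mathcal F_t)=F_{w_t,t}(a_t)=e^{-Et}$. Almost surely there are only finitely many overcharges. For large $t$ we then have $B_{w_t}\ge a_t>B_{(N)}-e^{-Rt}$, which forces $w_t$ to be the highest bidder. ∎

### D. Asymptotic optimality

We first prove a counterpart of Lemma 3 that holds for all schemes.

**Lemma 4.** *In any scheme, w.h.p. every $s\le t$ with $I(0,s]\le\log(1/\delta)-2\tau$ satisfies*
$$F_t(B-\delta)\ge e^{-D(s,t]-2\tau}.$$

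*Proof.* Given $\mathcal F_s$, the bid has density $f_s$. Hence
$$\mathbf E\,\frac{F_s(B)-F_s(B-\delta)}{f_s(B)}=\mathbf E\int_0^1\big(F_s(b)-F_s(b-\delta)\big)\,db\le\delta .$$
By Markov's inequality and the uniformity of $F_s(B)$, w.h.p. all $s\le t$ satisfy
$$F_s(B)-F_s(B-\delta)\le t^3\delta f_s(B),\qquad F_s(B)\ge2t^{-3}.$$

For $s$ as in the statement, Lemma 2(a) gives $t^3\delta f_s(B)\le t^3e^{-\tau}\le t^{-3}$ when $t$ is large. So $B-\delta$ is at least $z_s=F_s^{-1}(t^{-3})$. The point $z_s$ is $\mathcal F_s$-measurable, so (8) applies and gives
$$F_t(B-\delta)\ge F_t(z_s)\ge t^{-3}e^{-D(s,t]-\tau}\ge e^{-D(s,t]-2\tau}.\qquad∎$$

Lemma 4 reduces the converse to a deterministic scheduling problem, which we now solve.

**Lemma 5.** *Let $0<R<C$ and $E>E^*(R)$. There is an integer $M$ such that, for all large $n$, no sequence $(I_j,D_j)$ in $\mathcal K$ satisfies*
$$I(0,s]\le Rt\ \Longrightarrow\ D(s,t]\ge Et \tag{9}$$
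*for all integers $t\in[n,Mn]$ and $0\le s\le t$.*

*Proof.* Put $\rho(t)=I(0,t]/t\in[0,C]$. We show that if (9) holds at a large time $t$, then $\rho$ was larger by a fixed amount at some time between $Rt/(2C)$ and $t$.

Let $s$ be the largest integer in $[0,t]$ with $I(0,s]\le Rt$. Since $E>0$, (9) gives $s<t$. Hence $I(0,s]>Rt-C$, and $s\ge Rt/(2C)$ for large $t$. Put
$$\alpha=\frac st,\qquad r=\frac{I(s,t]}{t-s}\in(0,C].$$
The average of $(I_j,D_j)$ over $(s,t]$ lies in $\mathcal K$. So (9) gives
$$E\le(1-\alpha)J(r).$$
In particular, $1-\alpha\ge E/C_1$. Subtracting $(1-R/r)J(r)\le E^*(R)$ and using $J(r)\le C_1$, we obtain
$$\frac Rr-\alpha\ge\gamma,\qquad\text{where }\gamma=\frac{E-E^*(R)}{C_1}>0 .$$
Let $c=R\gamma/(2+2\gamma)$. For large $t$,
$$\rho(s)-r\ \ge\ \frac R\alpha-\frac Cs-\frac R{\alpha+\gamma}\ \ge\ \frac{R\gamma}{1+\gamma}-\frac Cs\ \ge\ c .$$
Since $\rho(t)=\alpha\rho(s)+(1-\alpha)r$, it follows that
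$$\rho(s)-\rho(t)=(1-\alpha)\big(\rho(s)-r\big)\ge cE/C_1 .$$

Choose an integer $k>CC_1/(cE)$ and put $M=\lceil2C/R\rceil^k$. Starting from $t=Mn$, we can repeat the step $t\mapsto s$ a total of $k$ times without leaving $[n,Mn]$. This raises $\rho$ by more than $C$, which is impossible. ∎

**Proposition 2.** *Let $0<R<C$ and $E>E^*(R)$, or let $R\ge C$ and $E>0$. Then $(R,E)$ is not achievable. Moreover, every scheme that satisfies (5) almost surely has $\mathrm{Rev}_t<B_{(N)}-e^{-Rt}$ in infinitely many rounds.*

*Proof.* By (3), $E^*(R)\to0$ as $R\uparrow C$, so it suffices to treat $R<C$. By continuity, choose $\eta>0$ so that $R'=R/(1+2\eta)$ and $E'=E/(1+2\eta)$ satisfy $E'>E^*(R')$. Take $M$ from Lemma 5 for $(R',E')$.

For large $n$, let $T_n$ be the arithmetic progression in $[n,Mn]$ that starts at $n$ and has step $\lfloor\eta n\rfloor$. Its size is bounded. Let $A_n$ be the event that $\mathrm{Rev}_u\ge B_{(N)}-e^{-Ru}$ for all $u\in T_n$. We show that (5) implies $\mathbf P(A_n)\to0$.

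With probability tending to one, the following hold.

1. $B_{(N)}$ exceeds zero and every other bid by more than $e^{-Rn}$.
2. The conclusion of Lemma 4 holds for every user at every $u\in T_n$, with $\delta=e^{-Ru}$.
3. $F_{w_u,u}(a_u)\le ue^{-Eu}$ at every $u\in T_n$ that has a winner. This follows from Markov's inequality, since the left side equals $\mathbf P(O_u\mid\mathcal F_u)$.

Suppose that $A_n$ also holds. By item 1, the highest bidder wins every round $u\in T_n$. For this user, item 3 gives $F_u(B-e^{-Ru})\le ue^{-Eu}$. Item 2 then shows that, for $u\in T_n$ and $s\le u$,
$$I(0,s]\le Ru-2u^{2/3}\ \Longrightarrow\ D(s,u]\ge Eu-3u^{2/3}. \tag{10}$$

Now take any $t\in[n,Mn]$ and $s\le t$ with $I(0,s]\le R't$. Choose $u\in T_n$ with $u\le t\le(1+\eta)u$. For large $n$ we have $R't\le Ru-2u^{2/3}$, so (10) applies to $\min\{s,u\}$. Its lower bound is positive, which forces $s<u$. Hence
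$$D(s,t]\ge D(s,u]\ge Eu-3u^{2/3}\ge E't .$$
This contradicts Lemma 5, and so $\mathbf P(A_n)\to0$.

Since $T_n$ has bounded size, (6) would imply $\mathbf P(A_n)\to1$. So (6) fails. Also, the event that $\mathrm{Rev}_t\ge B_{(N)}-e^{-Rt}$ for all $t\ge n_0$ is contained in $A_n$ for every $n\ge n_0$. It therefore has probability zero. ∎

**Corollary 1.** *Let $0<R<C$. On BSC$_p$ with the median signaling of [1], the supremum of achievable exponents over all winner and price rules is $D_{1/2}(1-R/C)$. This is strictly smaller than $E^*(R)$.*

*Proof.* Here $(I_j,D_j)=(\hat I_j,\hat D_j)=(C,D_{1/2})$ in every round. The proof of Proposition 1 gives achievability. For the converse, (5) and (6) imply (10) at a single large time $u$ with probability tending to one, and we take $s=\lfloor(Ru-2u^{2/3})/C\rfloor$. Finally, the derivative of $D_\theta(1-R/I_\theta)$ at $\theta=1/2$ is $-C_1(1-R/C)<0$, so a smaller $\theta$ does better. ∎

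## V. Second-price auctions: Confirming the leader

For strategic users, [1] charges an estimate of the second-highest bid and does not let the winner reject. An overcharge then gives the winner a negative payoff. In this setting the price and its safety depend on different bids. The CA needs a precise estimate of the second-highest bid, but only a reliable lower bound on the highest.

Let $N\ge2$. We call $(R,E)$ *second-price achievable* if some scheme satisfies (5) and, with probability tending to one, the highest bidder wins round $t$ at a price within $e^{-Rt}$ of $B_{(N-1)}$. A scheme is *echo-only* if each map $x_{it}(\cdot)$ depends only on the seed and on user $i$'s own earlier outputs. The payoff of user $i$ in round $t$ is $B_i-a_t$ if it wins, and zero otherwise. Payments are settled from the CA's records.

**Proposition 3.** *No pair with $R>C$ is second-price achievable. For $0<R<C$ the following hold.*

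*(a) With unrestricted feedback, the supremum of second-price achievable exponents is $C_1$. Besides its own outputs, a user only needs to know whether it is leading.*

*(b) Among echo-only schemes, the supremum is $J(R)$.*

*(c) In the schemes constructed for (a) and (b), if one user deviates arbitrarily and the others do not, its cumulative gain from deviating is almost surely bounded above.*

Part (c) does not assert that truthful signaling is exactly dominant.

*Proof.* **The scheme.** As in Proposition 1, choose a *describing* sequence of rules whose average $\hat I_j$ is $r>R$, and a *confirming* sequence whose average $\hat D_j$ is $d>E$. Give them a common period $L$. The second sequence exists when $E<C_1$. When $E<J(R)$, continuity of $J$ lets one sequence serve both purposes, and the scheme below is then echo-only.

Put $\ell_{it}=F_{it}^{-1}((t+1)^{-2})$. The user with the largest $\ell_{it}$ is the leader, and $a_t$ is the second-largest $\ell_{it}$. The leader wins if its posterior mass below $a_t$ is at most $e^{-Et}$. Otherwise there is no sale. This guarantees (5). In the next round the leader follows the confirming sequence, and the others follow the describing sequence. In the first round everyone describes.

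**Convergence.** Threshold rules have positive $\hat I_j$ and $\hat D_j$. So there is $c>0$ such that $\hat I(s,t]$ and $\hat D(s,t]$ are both at least $c(t-s)-O(1)$, however the leader changes. Apply Lemma 3 with $\delta=e^{-ct/3}$ and $s=\lfloor t/2\rfloor$, and note that $\mathbf P\{\ell_{it}>B_i\}$ is summable. Almost surely,
$$B_i-e^{-ct/3}<\ell_{it}\le B_i\quad\text{for all large }t. \tag{11}$$
From some round on, therefore, the highest bidder always confirms and the others always describe.

For the second-highest bidder, Lemma 3 with $\delta=e^{-Rt}$ and $s=\lceil(Rt+2\tau)/r\rceil$ shows that $F_t(B-e^{-Rt})$ decays exponentially. Hence eventually $B_{(N-1)}-e^{-Rt}<a_t\le B_{(N-1)}$.

For the highest bidder, Lemma 3 with $\delta=1/t$ and $s=\lceil2\tau/c\rceil$ gives
$$F_t(B-1/t)\le e^{-dt+O(\tau)}\le e^{-Et}$$
for large $t$. Eventually $a_t<B_{(N)}-1/t$, so the sale takes place.

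**Deviations.** If user $i$ deviates, the other users remain quantile-matched, and (11) still holds for them. Let $B_{-i}=\max_{k\ne i}B_k$. Whenever user $i$ wins, it pays $\max_{k\ne i}\ell_{kt}$. Its payoff in round $t$ is thus eventually at most $(B_i-B_{-i})^++e^{-ct/3}$. Without the deviation, its payoff is eventually at least $(B_i-B_{-i})^+$. Summing over rounds proves (c).

**Converse.** Suppose that $(R,E)$ is second-price achievable, and let $S_t$ be the success event in the definition. Fix $\varepsilon>0$. With $I$ and $D$ referring to user 1, put
$$G_t=\{B_1\in[\tfrac12,\tfrac34],\ I(0,t]\le(R-\varepsilon)t\},\qquad G_t'=\{B_1\in[\tfrac12,\tfrac34],\ D(0,t]\le(E-\varepsilon)t\},$$
$$Z=\{B_2>\tfrac34,\ B_k<\tfrac12\text{ for }k>2\},\qquad Z'=\{\tfrac13<B_k<\tfrac12\text{ for }k\ge2\}.$$

On $G_t\cap Z\cap S_t$, we have $|a_t-B_1|\le e^{-Rt}$. Outside the exceptional event of Lemma 2(a), we also have $f_t(B_1)\le e^{(R-\varepsilon)t+\tau}$. Given $\mathcal F_t$, these two inequalities hold together with probability at most $2e^{-\varepsilon t+\tau}$. Hence $\mathbf P(G_t\cap Z)\to0$.

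On $G'_t\cap Z'\cap S_t$, user 1 wins at a price above $1/4$ when $t$ is large. Outside the exceptional event of (8), taken with $s=0$ and $z_0=1/4$, this gives
$$\mathbf P(O_t\mid\mathcal F_t)\ge F_t(1/4)\ge\tfrac14e^{-(E-\varepsilon)t-\tau}.$$
By (5) and Markov's inequality, $\mathbf P(G'_t\cap Z')\to0$.

If $R>C$ and $\varepsilon$ is small, then $G_t=\{B_1\in[\frac12,\frac34]\}$, so $G_t\cap Z$ has a fixed positive probability. This is a contradiction. The same argument with $G_t'$ excludes $E>C_1$.

In an echo-only scheme, $G_t$ and $G'_t$ are independent of the other users' bids. So $\mathbf P(G_t)$ and $\mathbf P(G'_t)$ both tend to zero, while $\mathbf P\{B_1\in[\frac12,\frac34]\}=1/4$. For large $t$, some realization therefore has both $I(0,t]>(R-\varepsilon)t$ and $D(0,t]>(E-\varepsilon)t$. Its average pair lies in $\mathcal K$, so $E-\varepsilon\le J(R-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

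## VI. Numerical results

Table I evaluates the formulas for BSC$_{0.05}$, a channel used in the simulations of [1]. Here $C\approx0.495$ and $C_1\approx2.65$ nats per round. At $R=0.1$, moving the threshold from the median to the $0.17$-quantile almost doubles the overcharge exponent.

**Table I. Overcharge exponents on BSC$_{0.05}$.**

| $R$ | Median signaling | Optimum $E^*(R)$ | Optimal $\theta$ | Single sale | Second price, echo-only |
|---|---|---|---|---|---|
| 0.10 | 0.66 | 1.27 | 0.17 | 2.11 | 2.44 |
| 0.25 | 0.41 | 0.59 | 0.30 | 1.31 | 2.06 |
| 0.40 | 0.16 | 0.18 | 0.42 | 0.51 | 1.56 |

## VII. Conclusion

For constant, independent, uniform bids and channels with positive transition probabilities and noiseless feedback, we have determined how fast the price margin can shrink under an exponential bound on overcharges. Selling in every round costs a strictly positive part of Burnashev's exponent. On the binary symmetric channel, the matched auction becomes optimal after two changes: users compare their bids with a lower quantile, and the CA prices at a posterior tail quantile. In second-price auctions, telling users who leads lets precision and reliability be obtained from different channels.

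Our revenue guarantees hold almost surely and in probability. We have not determined the best exponent of the *expected* revenue loss, or what happens exactly on the boundaries of the achievable regions.

## VIII. Appendix

### A. Proof of Lemma 2

Put $\psi(x)=\sum_yW(y|x)\log W(y|x)$. With $H$ denoting entropy, $I(P)=H(PW)+\sum_xP(x)\psi(x)$.

**Part (a).** By linear programming duality, for every mixture $Q$ of the rows,
$$\max_{P\ge0,\ PW=Q}\ \sum_xP(x)\psi(x)=\min_{\varphi\in\Phi}\ \sum_yQ(y)\varphi(y),$$
where
$$\Phi=\Big\{\varphi:\sum_yW(y|x)\varphi(y)\ge\psi(x)\text{ for all }x\Big\}.$$
The minimizers form a non-empty face of the polyhedron $\Phi$, and $\Phi$ does not depend on $Q$. Fix one point in each non-empty face. We can then choose a minimizer $\varphi_j$ for $Q_j$ from this finite set, so that $\varphi_j$ is bounded and $\mathcal F_{j-1}$-measurable. Write
$$\log f_s(B)=\sum_{j\le s}\big[\log W(y_j|x_j)-\varphi_j(y_j)\big]+\sum_{j\le s}\big[\varphi_j(y_j)-\log Q_j(y_j)\big].$$

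In the filtration $\sigma(\mathcal F_j,B)$, the terms of the first sum have non-positive conditional means. The terms of the second sum are adapted to $\mathcal F_j$ and have conditional means $I_j$. All terms are bounded. Applying Azuma's inequality to each sum in its own filtration proves (a).

**Part (b).** Given $\mathcal F_{j-1}$, the letter $x_j$ has distribution $P_{g_j}$. With $\bar\psi_j=\mathbf E[\psi(x_j)\mid\mathcal F_{j-1}]$, we have
$$\log f_s(B)-\hat I(0,s]=\sum_{j\le s}\big[\log W(y_j|x_j)-\psi(x_j)\big]-\sum_{j\le s}\big[\log Q_j(y_j)+H(Q_j)\big]+\sum_{j\le s}\big[\psi(x_j)-\bar\psi_j\big].$$
The first two sums are martingales in the two filtrations used above. W.h.p. each is at most $\tau/8$ in absolute value for all $s\le t$.

The third sum need not be a martingale, because the CA does not observe $x_j$. Put $\tilde\psi_j=\mathbf E[\psi(x_j)\mid\mathcal F_{j-1+m}]$. Almost surely, $\psi(x_j)$ is an affine function of the indicators of $\{B\le F_{j-1}^{-1}(\theta)\}$, where $\theta$ runs over the finitely many breakpoints. The coefficients are bounded and $\mathcal F_{j-1}$-measurable.

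An indicator with conditional mean $F$ has conditional mean absolute deviation $2F(1-F)\le\sqrt{F(1-F)}$. Lemma 1 therefore gives $\mathbf E|\psi(x_j)-\tilde\psi_j|=O(\kappa^{\lfloor m/L\rfloor})$. Hence w.h.p.
$$\sum_{j\le t}|\psi(x_j)-\tilde\psi_j|\le1 .$$

Finally, $\tilde\psi_j-\bar\psi_j$ is $\mathcal F_{j-1+m}$-measurable and has mean zero given $\mathcal F_{j-1}$. Along each residue class of $j$ modulo $m$, these terms are bounded martingale differences, and there are at most $\lceil t/m\rceil$ of them. By Azuma's inequality, all partial sums in all classes are at most $\tau/(2m)$ in absolute value, except with probability $te^{-\Omega(t^{1/6})}$. The total error is at most $\tau/4+1+\tau/2\le\tau$ for large $t$. ∎
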